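\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\minisection}[1]{\vspace{2mm}\noindent\textbf{#1.}}

\title{What the pNML Regret Certifies about the Minimum Norm Solution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The regret of the predictive normalized maximum likelihood (pNML) learner has been proposed as a point-wise confidence measure for the minimum norm solution of over-parameterized linear regression. This regret is measured against a genie whose norm is capped, and a small regret against a poor genie would mean nothing. We ask which test error a given regret certifies. Let $N$ be the training set size and $\sigma$ the learner's noise parameter, which may be wrong. For independent samples from any distribution, we prove that a regret of at most $\log\kappa$, with $\kappa\ll N$, certifies an error of order $\sigma\sqrt{\kappa^3/N}$ in probability. We assume only that the training set can be fitted. The order and the range of $\kappa$ are both optimal. As a consequence, for fixed $\sigma$ the regret is at least $\frac13\log N-O_P(1)$ on every noisy problem. For individual data the certified error is of order $\sigma\kappa$ instead, and this holds for every norm. That result follows from a sharp leave-one-out inequality, by which the genie's error is typically at most of order $1/N$ times that of the minimum norm solution.
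\end{abstract}

\section{Introduction}

A model that fits its training set perfectly has no training error from which to judge it. Its predictions may be excellent at one test point and useless at another, and one would like a number, computed without the test label, that tells these cases apart.

\citet{bf21} proposed such a number for the \emph{minimum norm} (MN) solution $\theta_N^*$ of over-parameterized linear regression. They consider a \emph{genie} that sees the test label and refits all the samples, but may not exceed the norm $\norm{\theta_N^*}$. The min-max \emph{regret} $\Gamma$ against this genie is attained by the pNML learner. They bound $\Gamma$ from above, interpret it as a generalization error, and find experimentally that it follows the test loss.

This interpretation needs an argument. A small regret says that the learner is close to the genie. But the genie has no norm to spare once the training set is fitted, so it may miss the test label too. Moreover, $\Gamma$ is computed from a Gaussian model whose noise level $\sigma$ may have nothing to do with the data. We therefore ask: \emph{how small must the actual test error be when the regret is small?}

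Our answer has three parts.
\begin{itemize}
\item \textbf{A sharp inequality for the genie.} We bound the genie's leave-one-out errors in terms of those of the MN solution, on every dataset. Equality can be approached for all samples at once. For an arbitrary norm the inequality loses a factor of $\log N$, and for the $\ell_1$ norm this loss is real.
\item \textbf{A linear law for individual data.} For every norm, among the samples with regret at most $\log\kappa$, only about $\kappa$, up to logarithms, have a leave-one-out error above $3\sigma\kappa$.
\item \textbf{A cube law for independent data.} This is our main result. For the Euclidean norm and any distribution, a regret of at most $\log\kappa$ certifies a squared error of order $\sigma^2\kappa^3/N$. A bounded regret thus certifies an error of order $\sigma/\sqrt N$, far below the nominal noise level.
\end{itemize}
We give examples showing that neither law can be improved in order, and that the cube law fails for merely exchangeable data and for general norms.

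\section{Related work}

\minisection{Over-parameterized linear regression}
\citet{bllt} and \citet{hmrt} analyzed the risk of the MN solution. \citet{kzss}, \citet{clv} and \citet{bs26} treated general norms. These works restrict the distribution of the features, for example by Gaussian, tail or small-ball conditions. If the product of the feature norm and the model norm is at most $B$, the distribution-free rates of \citet{sst} give a squared error of order $B^2/N$, up to logarithms. \citet{bl21} showed that a broad class of bounds that see only the learned model must sometimes be loose. The regret also sees the training set and the test point. \citet{rr26} bound the test error deterministically through the growth of the norm when the test samples are fitted as well, a quantity that involves the test labels.

\minisection{The pNML learner}
The learner is due to \citet{rr08} and \citet{ff18}. For linear regression it was studied by \citet{bff19} and \citet{bf21,bf22}; see also \citet{b24}. The closest guarantee is that of \citet{mg22}: for a hypothesis set fixed in advance, the expected regret bounds the excess log-risk relative to that set. Their proof uses the symmetry of the genie in the $N+1$ samples. Here the norm cap depends on the training samples only, so this symmetry is lost. We know of no earlier bound on the test error in terms of the norm constrained regret.

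\minisection{Distribution-free inference}
Conformal prediction \citep{vgs} and the jackknife+ \citep{bcrt} construct valid intervals by ranking scores. We borrow their use of exchangeability, but study a given quantity that involves no such calibration. Trusting a prediction where all nearly optimal models agree is the idea of selective regression \citep{we12}. Our treatment of leverage under subsampling is in the spirit of \citet{clmmps}. For general norms we adapt the Rademacher--Menshov argument and the Hilbert matrix example that shows its sharpness \citep{ks89}.

\section{Notation and preliminaries}

The training set has data matrix $X_N\in\R^{N\times M}$ and labels $Y_N\in\R^N$, and the test sample is $(x,y)$. We write $\norm\cdot$ for the Euclidean norm and $\delta_i$ for the $i$-th standard basis vector. \emph{Throughout, we assume that every training set under consideration can be fitted perfectly}, almost surely when it is random.

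\minisection{The minimum norm solution}
Fix a norm $\norm\cdot_\circ$ on $\R^M$. The MN solution $\theta_N^*$ minimizes $\norm\theta_\circ$ subject to $X_N\theta=Y_N$. Ties are broken by a measurable rule that ignores the order of the samples. Its test error is
\[
e=y-x^\top\theta_N^* .
\]
In the Euclidean case everything below depends on the features only through their inner products, so the results also cover kernel interpolation.

\minisection{The genie}
Let $X$ and $Y$ collect all $n=N+1$ samples. For $\rho\ge0$, let $R(\rho)$ be the shortest vector, in Euclidean length, of the compact convex set
\[
C(\rho)=\{Y-X\theta:\norm\theta_\circ\le\rho\}.
\]
Its length is continuous and non-increasing in $\rho$, and
\begin{equation}\label{eq:proj}
\ip{R(\rho)}{z}\ge\norm{R(\rho)}^2\qquad\text{for all }z\in C(\rho).
\end{equation}
The genie's residual vector is $R(\norm{\theta_N^*}_\circ)$. We denote by $r(t)$ its test coordinate when the test label is set to $x^\top\theta_N^*+t$. The genie's actual test error is then $r(e)$.

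\minisection{The pNML learner}
Let $\varphi_\sigma$ be the density of $\mathcal N(0,\sigma^2)$. The pNML probability assignment, its normalization factor and its regret are \citep{ff18,bf21}
\begin{equation}\label{eq:pnml}
q(y|x)=\frac{\varphi_\sigma(r(e))}{K},\qquad K=\int_{-\infty}^{\infty}\varphi_\sigma(r(t))\,dt,\qquad\Gamma=\log K .
\end{equation}
We mostly work with $K$, which does not depend on $y$. If every model allowed to the genie has $|x^\top\theta|\le B$, then
\begin{equation}\label{eq:crude}
K\le1+\frac{2B}{\sqrt{2\pi}\,\sigma}\le1+\frac B\sigma .
\end{equation}

\section{The error of the genie}

Fix $n=N+1$ individual samples, and let each in turn be the test sample. When sample $i$ is left out, denote the MN solution by $\theta^*_{-i}$, its norm by $\rho_i$, its error by $e_i$, the genie's error by $r_i$, and the regret by $\Gamma_i=\log K_i$. The residual vector of $\theta^*_{-i}$ is $z_i=e_i\delta_i\in C(\rho_i)$. Put
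\[
s_i=e_ir_i=\ip{R(\rho_i)}{z_i},\qquad W(s)=\sum_{i:\,s_i\ge s}\frac1{e_i^2}\quad(s>0).
\]
By \eqref{eq:proj} we have $r_i^2\le s_i$, and hence $s_i\le e_i^2$.

The $n$ genies use $n$ different radii. The following lemma lets us compare them all with a single residual vector, by extending \eqref{eq:proj} to some points outside $C(\rho)$.

\begin{lemma}\label{lem:half}
Let the norm be Euclidean and $0<\rho_*<\rho_i$. Write $R_*=R(\rho_*)$ and $R=R(\rho_i)$. If $s_i\ge\norm{R_*}^2>\norm R^2$, then $\ip{R_*}{z_i}\ge\norm{R_*}^2$.
\end{lemma}
\begin{proof}
Let $\hat\theta$ and $\hat\theta_*$ attain $R$ and $R_*$. The optimality conditions are $X^\top R=\lambda\hat\theta$ and $X^\top R_*=\lambda_*\hat\theta_*$ with $\lambda,\lambda_*\ge0$. Since $R_*$ is not an unconstrained optimum, $\lambda_*>0$. Put $g=\hat\theta-\theta^*_{-i}$ and $f=\hat\theta-\hat\theta_*$, so that $Xg=z_i-R$ and $Xf=R_*-R$.

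The number $a=s_i-\norm R^2=\lambda\ip{\hat\theta}{g}$ is positive. Hence $\lambda>0$, so $\norm{\hat\theta}=\norm{\theta^*_{-i}}$ and $a=\lambda\norm g^2/2$. With $\gamma=\lambda/\lambda_*>0$ we have $X^\top(R-\gamma R_*)=\lambda f$. Taking the inner product with $g-f$ gives
\[
\ip{R-\gamma R_*}{z_i-R_*}=\lambda\ip{f}{g-f}\le\lambda\norm g^2/4=a/2 .
\]
Now $\ip{R}{z_i-R_*}=a-\ip{R}{R_*-R}$ and $a\ge\norm{R_*}^2-\norm R^2$. Therefore
\[
\gamma\ip{R_*}{z_i-R_*}\ge\frac a2-\ip{R}{R_*-R}\ge\frac12\norm{R_*-R}^2\ge0 .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:genie}
Let $c_n=1$ for the Euclidean norm, and $c_n=2(1+\log_2n)$ for any other norm. For every dataset and every $s>0$,
\[
W(s)\le c_n/s .
\]
Moreover, $W(s)=0$ for $s>\norm Y^2$.
\end{theorem}
\begin{proof}
The set $C(\rho_i)$ is symmetric about $Y$, so it contains $2Y-z_i$. By \eqref{eq:proj},
\[
s_i\le2\ip{R(\rho_i)}{Y}-\norm{R(\rho_i)}^2\le\norm Y^2 .
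\]
This proves the last claim. Since $W$ is non-increasing, it remains to treat $s<\norm Y^2$.

Take the Euclidean norm. Let $\rho_*$ be the largest $\rho\in[0,\max_i\rho_i]$ with $\norm{R(\rho)}^2\ge s$, and let $R_*=R(\rho_*)$. We claim that every $i$ with $s_i\ge s$ satisfies
\begin{equation}\label{eq:key}
e_i\,(R_*)_i\ge\norm{R_*}^2 .
\end{equation}
If $\rho_i\le\rho_*$, this is \eqref{eq:proj}. If $\rho_i>\rho_*$, continuity gives $\norm{R_*}^2=s>\norm{R(\rho_i)}^2$. Then $\rho_*>0$ because $R(0)=Y$, and Lemma~\ref{lem:half} applies. Dividing \eqref{eq:key} by $|e_i|$, squaring and summing gives $\norm{R_*}^4W(s)\le\norm{R_*}^2$. Hence $W(s)\le1/s$. Other norms are treated in appendix~\ref{app:norms}.
\end{proof}

In the Euclidean case, order the samples with $s_i>0$ so that $s_1\ge s_2\ge\cdots$. The theorem then reads
\begin{equation}\label{eq:sorted}
e_kr_k\le\Big(\frac1{e_1^2}+\dots+\frac1{e_k^2}\Big)^{-1}\qquad\text{for all }k .
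\end{equation}
For example, if all the MN errors have magnitude $1$, the $k$-th largest genie error is at most $1/k$.

\begin{corollary}\label{cor:genie}
For all $t,v>0$, at most $2c_nt/v$ samples have both $|e_i|\le t$ and $|r_i|\ge v$. Also, the leave-one-out loglosses $\ell_i$ of the pNML learner satisfy
\[
0\le\frac1n\sum_{i=1}^n(\ell_i-\Gamma_i)-\frac12\log(2\pi\sigma^2)\le\frac{c_n\max_ie_i^2}{n\sigma^2}.
\]
\end{corollary}
\begin{proof}
For each sample counted in the first claim write $1=e_i^{-2}\int_0^{|e_i|}2a\,da$. Those with $|e_i|\ge a$ have $s_i\ge va$, so the count is at most $\int_0^t2aW(va)\,da\le2c_nt/v$. For the second claim, \eqref{eq:pnml} gives $\ell_i=\Gamma_i+\frac12\log(2\pi\sigma^2)+r_i^2/(2\sigma^2)$, and
\[
\sum_ir_i^2=\int_0^{\max_is_i}2sW(s)\,ds\le2c_n\max_ie_i^2 .\qedhere
\]
\end{proof}

Thus the average logloss and the average regret differ by a known constant, up to the effect of about $c_n$ samples. This gives a reason for the similar shapes of the two curves in the experiments of \citet{bf21}.

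\section{The error certified by the pNML regret}

\subsection{Formal problem definition}

Fix $\sigma>0$ and $\kappa\ge1$, and suppose that we accept the MN prediction whenever $\Gamma\le\log\kappa$. We look for the smallest $t$ for which an accepted but wrong prediction,
\[
K\le\kappa\quad\text{and}\quad|e|>t,
\]
is rare whatever the data are. For individual data we count the leave-one-out experiments in which this happens. For random data we bound its probability over the training set and the test sample together.

In under-parameterized regression without a norm cap there is no such $t$. The regret there does not depend on the labels \citep{bff19}, so scaling the labels increases the error and leaves the regret unchanged.

\subsection{The linear law for individual data}

\begin{lemma}\label{lem:shape}
For any norm, $r(t)/t$ lies in $[0,1]$ and is non-decreasing in $|t|$ on each side of zero. Consequently $K\ge1$, and
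\begin{equation}\label{eq:width}
|t|\le3K\max\{\sigma,|r(t)|\}\qquad\text{for all }t .
\end{equation}
\end{lemma}
\begin{proof}
We treat $t>0$; the other side is identical. Let $\psi(t)$ be the distance from $t\delta_n$ to the convex set $\{X(\theta-\theta_N^*):\norm\theta_\circ\le\norm{\theta_N^*}_\circ\}$, where $n$ is the test index. This set contains the origin, so $\psi$ is convex and $1$-Lipschitz with $\psi(0)=0$. The gradient of half the squared distance is the residual vector, so $(\psi^2/2)'=r$. Thus $r(t)/t=(\psi(t)/t)\,\psi'_+(t)$ is a product of two non-decreasing functions with values in $[0,1]$. In particular $|r(t)|\le|t|$, and $K\ge1$.

Let $a=\max\{\sigma,r(t)\}$. For $0\le v\le t$ we have $0\le r(v)\le av/t$. Hence
\[
K\ge\int_0^t\varphi_\sigma(av/t)\,dv\ge\frac ta\int_0^1\varphi_1(v)\,dv\ge\frac t{3a}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:linear}
For any norm, any $\sigma>0$ and any $n=N+1$ samples,
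\[
\sum_{i:\,|e_i|>3\sigma K_i}\frac1{K_i}\le3c_n\log\Big(1+\frac{\norm Y^2}{\sigma^2}\Big).
\]
In particular, if the samples are exchangeable, then for every $\kappa\ge1$,
\[
\Pr\big(K\le\kappa,\ |e|>3\sigma K\big)\le\frac{3c_n\kappa}{n}\log\Big(1+\frac{n\,\E y^2}{\sigma^2}\Big).
\]
\end{theorem}
\begin{proof}
If $|e_i|>3\sigma K_i$, then \eqref{eq:width} forces $|r_i|>\sigma$ and $|e_i|\le3K_i|r_i|$. So $s_i>s_0:=3\sigma^2$ and $1/K_i\le3s_i/e_i^2$. By Theorem~\ref{thm:genie} there is no such $i$ if $s_0>\norm Y^2$, and otherwise
\[
\sum_{i:\,s_i\ge s_0}\frac{s_i}{e_i^2}=s_0W(s_0)+\int_{s_0}^{\norm Y^2}W(s)\,ds\le c_n\Big(1+\log\frac{\norm Y^2}{3\sigma^2}\Big)\le c_n\log\frac{\norm Y^2}{\sigma^2}.
\]
The second statement follows by taking expectations and using Jensen's inequality.
\end{proof}

\subsection{The cube law for independent data}

In this subsection the norm is Euclidean. For a set $U$ of samples and $\lambda>0$, define
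\[
A_U=\lambda I+\sum_{i\in U}x_ix_i^\top,\qquad b_U(x)=1+x^\top A_U^{-1}x,\qquad\theta_U^\lambda=A_U^{-1}X_U^\top Y_U .
\]
The leverage factor $b_U(x)$ does not increase when $U$ or $\lambda$ grows. For a training set $S$ with MN solution $\theta_S^*$, we measure the gap between the MN and ridge solutions by
\[
\Psi_S(\lambda)=(\theta_S^*-\theta_S^\lambda)^\top A_S(\theta_S^*-\theta_S^\lambda)=\lambda^2\,\theta_S^{*\top}A_S^{-1}\theta_S^* .
\]
If $\theta_S^*\ne0$, this function increases continuously from $0$ to $\infty$. Given $\kappa\ge1$, set
\begin{equation}\label{eq:ubeta}
u^2=3\kappa\sigma^2,\qquad\beta=13\kappa .
\end{equation}
We first show that a small regret forces a small leverage, at a regularization level determined by the training set.

\begin{lemma}\label{lem:lev}
If $K\le\kappa$ and $\Psi_S(\lambda)=u^2$, then $b_S(x)\le\beta$.
\end{lemma}
\begin{proof}
Assume $x\ne0$, and consider the ellipsoid $\mathcal E=\{\theta:(\theta-\theta_S^\lambda)^\top A_S(\theta-\theta_S^\lambda)\le u^2\}$. It is the sublevel set of the ridge objective that passes through $\theta_S^*$:
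\[
\mathcal E=\{\theta:\norm{Y_S-X_S\theta}^2+\lambda\norm\theta^2\le\lambda\norm{\theta_S^*}^2\}.
\]
So every $\theta\in\mathcal E$ is allowed to the genie. By the first description, its training residual $X_S(\theta_S^*-\theta)$ has length at most $2u$. Over $\mathcal E$, the prediction $x^\top\theta$ covers an interval of length $2u\sqrt{b_S(x)-1}$. Choose $\theta\in\mathcal E$ such that $m=x^\top(\theta-\theta_S^*)$ satisfies $m^2\ge u^2(b_S(x)-1)$.

Set the test label to $x^\top\theta_S^*+m/2$. The test residual of $\theta$ is then $-m/2$, whereas $r=r(m/2)$ satisfies $rm\ge0$. If $R$ is the genie's residual vector, \eqref{eq:proj} gives $\norm R^2\le2u\norm R-|rm|/2$, and hence $|rm|\le2u^2$. By \eqref{eq:width}, $|m|/2\le3\kappa\max\{\sigma,2u^2/|m|\}$. Therefore
\[
m^2\le\max\{36\kappa^2\sigma^2,\,12\kappa u^2\}=12\kappa u^2,
\]
and $b_S(x)\le1+12\kappa\le\beta$.
\end{proof}

Independence allows us to add further test samples. Fix a pool $P$ of $N+k$ samples, where $1\le k\le N/2$. Draw a training set $S\subset P$ of size $N$ uniformly at random, and draw a test index $\iota$ uniformly from $T=P\setminus S$. Let
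\[
G(\lambda)=\{i\in P:b_{P\setminus\{i\}}(x_i)\le\beta\}.
\]
This set grows with $\lambda$ and does not depend on the split.

\begin{lemma}\label{lem:fixed}
For every fixed pool and all $\lambda,t>0$, the error $e=y_\iota-x_\iota^\top\theta_S^*$ satisfies
\[
\Pr\big(\iota\in G(\lambda),\ \Psi_S(\lambda)\le u^2,\ |e|>t\big)\le\frac{12k\beta}N+\frac{32\beta^2u^2}{Nt^2}+\frac{8u}t\sqrt{\frac\beta k}.
\]
\end{lemma}
\begin{proof}
See appendix~\ref{app:fixed}.
\end{proof}

\begin{theorem}\label{thm:cube}
Let the norm be Euclidean, and let the training and test samples be i.i.d. For every $\sigma>0$, every $\kappa\ge1$ and every positive integer $J$ with $13\kappa J^4\le N$,
\[
\Pr\bigg(\Gamma\le\log\kappa,\quad|y-x^\top\theta_N^*|>23J^3\,\sigma\sqrt{\frac{\kappa^3}N}\bigg)\le\frac{35}J .
\]
\end{theorem}
\begin{proof}
We may assume $J\ge35$. Take
\[
k=\Big\lceil\frac N{\beta J^2}\Big\rceil,\qquad t=\frac{J^3\beta u}{\sqrt N}\le23J^3\sigma\sqrt{\frac{\kappa^3}N}.
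\]
Then $J^2\le k\le2N/(\beta J^2)\le N/2$, and the bound of Lemma~\ref{lem:fixed} is at most $24J^{-2}+32J^{-6}+8J^{-2}\le33J^{-2}$. A random split of an i.i.d.\ pool gives an i.i.d.\ training set and test sample. It therefore suffices to show that $\Pr(K\le\kappa,|e|>t)\le35/J$ for each fixed pool.

For each training set $S\subset P$ let $\lambda_S$ solve $\Psi_S(\lambda_S)=u^2$. If $\theta_S^*=0$, take instead $\lambda_S=1+\max_{i\in P}\norm{x_i}^2$, for which $\Psi_S=0$ and $G(\lambda_S)=P$. By Lemma~\ref{lem:lev} and the inclusion $S\subset P\setminus\{\iota\}$, in both cases
\[
K\le\kappa\quad\Longrightarrow\quad\iota\in G(\lambda_S).
\]

The level $\lambda_S$ depends on the split and may vary over an arbitrarily wide range. We reduce it to $J$ values. Divide the finitely many numbers $\lambda_S$ into classes according to the value of
\[
j(S)=\max\big\{1,\lceil J\,|G(\lambda_S)|/|P|\rceil\big\}\in\{1,\dots,J\}.
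\]
For each nonempty class let $\mu_j$ and $\mu_j'$ be its smallest and largest members, and let $B_j=G(\mu_j')\setminus G(\mu_j)$. These objects depend only on the pool. As the sets $G(\lambda)$ are nested, the sets $B_j$ are disjoint and $|B_j|\le|P|/J$.

Suppose that $K\le\kappa$ and $|e|>t$, and write $j=j(S)$. Since $\Psi_S(\mu_j)\le u^2$, either $\iota\in B_j$ or the event of Lemma~\ref{lem:fixed} occurs at $\lambda=\mu_j$. By a union bound over the classes, the second alternative has probability at most $33/J$. For the first, $|T\cap B_j|$ is hypergeometric, with mean at most $k/J$ and variance at most $k|B_j|/|P|$. Hence
\[
\Pr(\iota\in B_{j(S)})\le\frac1k\,\E\max_j|T\cap B_j|\le\frac1J+\frac1k\Big(\sum_j\operatorname{Var}|T\cap B_j|\Big)^{1/2}\le\frac1J+\frac1{\sqrt k}\le\frac2J .\qedhere
\]
\end{proof}

Several points are worth noting.
\begin{enumerate}
\item The bound involves no dimension, no moment of $x$ or $y$, and no logarithm. It improves on the threshold of Theorem~\ref{thm:linear} by a factor of order $\sqrt{N/\kappa}$.
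\item The observed regret can replace the preset level. By a union bound over $\kappa=1,2,4,\dots$, with probability at least $1-35\log_2(N)/J$, either $K>N/(26J^4)$ or $|e|\le66J^3\sigma\exp(3\Gamma/2)/\sqrt N$.
\item Take $\sigma=B$ and $\kappa=2$. By \eqref{eq:crude}, the error on the event $\norm x\norm{\theta_N^*}\le B$ is of order $B/\sqrt N$ in probability. So the order of the norm-based rate appears as a special case.
\item The constants and the powers of $J$ are not optimized. The theorem identifies a rate and is not meant for numerical use.
\end{enumerate}

When the labels are noisy the error cannot be small, and the theorem becomes a lower bound on the regret.

\begin{corollary}\label{cor:noise}
In the setting of Theorem~\ref{thm:cube}, suppose that $y$ has a conditional density given $x$ that is bounded by $1/(2\tau)$. Then for every $\sigma\ge\tau/N$ and every positive integer $J$,
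\[
\Pr\Big(\Gamma\le\frac13\log\frac{N\tau^2}{\sigma^2}-\log(13J^4)\Big)\le\frac{36}J .
\]
\end{corollary}
\begin{proof}
Let $\kappa=(N\tau^2/\sigma^2)^{1/3}/(13J^4)$. If $\kappa<1$ the event is empty. Otherwise Theorem~\ref{thm:cube} applies, and its error threshold is at most $\tau/J$. The density bound gives $\Pr(|e|\le\tau/J)\le1/J$.
\end{proof}

By \eqref{eq:pnml}, the pNML logloss is then at least $\frac13\log(N\sigma\tau^2)-O_P(1)$. It diverges when $\sigma$ is the true noise level, even for distributions on which the MN solution overfits benignly. For fixed $\tau$, a bounded logloss requires $\sigma=O(1/N)$.

\section{Examples}

The following examples show that the results above cannot be improved in order.

\subsection{Gaussian data}

Let $x\sim\mathcal N(0,I_M)$ and $y\sim\mathcal N(0,\tau^2)$ be independent, and use the Euclidean norm. Put
\[
x_\bot=(I-X_N^+X_N)x,\qquad K_0=1+\norm{X_N^{+\top}x}^2,\qquad D=\norm{x_\bot}^2\norm{X_N^{+\top}\theta_N^*}.
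\]
We use the estimate
\begin{equation}\label{eq:upper}
K\le5K_0+5(D/\sigma)^{2/3}.
\end{equation}
It is a variant of Theorem~4 of \citet{bf21}, with $\norm{x_\bot}^4$ in place of $\norm{x_\bot}^2$ under the cube root. This makes it invariant to scaling the features, as $K$ is. A proof is in appendix~\ref{app:upper}.

\minisection{The cube law is attained}
Let $M=4N$. The smallest singular value of $X_N$ is at least $\sqrt M-\sqrt N-v$ with probability at least $1-\exp(-v^2/2)$ \citep{ds01}. So with probability tending to one it is at least $\sqrt N/2$, while $\norm x^2\le5N$ and $\norm{Y_N}\le1.05\,\tau\sqrt N$. Then $K_0\le21$ and $D\le21\tau\sqrt N$, which gives
\[
K\le105+39\,(N\tau^2/\sigma^2)^{1/3}.
\]
Given any $\kappa\ge210$, choose $\tau=\sigma\sqrt{(\kappa/78)^3/N}$. Then $K\le\kappa$ with probability tending to one, while $|e|\ge\tau/2$ with probability at least $0.6$. Thus Theorem~\ref{thm:cube} and Corollary~\ref{cor:noise} have the right order.

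\minisection{The range of $\kappa$ cannot be extended}
Let $M=N$, appending zero features if desired. Then $D=0$. The vector $(-X_N^{+\top}x,1)$ spans the left null space of $X$, which is a uniformly distributed line, so $K_0/N$ converges in law to $1/\chi_1^2$. Hence $K=O_P(N)$ uniformly in $\tau$, while the error is proportional to $\tau$. No error bound can hold once $\kappa$ is a large multiple of $N$.

\subsection{Extremal datasets}

\minisection{Exchangeability does not give the cube law}
In $\R^n$ take $x_i=\delta_i-\frac1n\mathbf 1$ and $y_i=\tau/n$, in random order. The vector $\frac\tau n\mathbf 1-\tau\delta_i$ fits all samples but the $i$-th, so $\rho_i\le\tau$, and $K_i\le1+\tau/\sigma$ by \eqref{eq:crude}. Since $\sum_ix_i=0$, we have $e_i=\tau$. With $\tau=\sigma(\kappa-1)$, every sample has $K_i\le\kappa$ and error $\sigma(\kappa-1)$. So the threshold in Theorem~\ref{thm:linear} has the right order, even for the Euclidean norm.

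\minisection{General norms do not give it either}
Let $x$ be uniform on the standard basis of $\R^M$ with $M\gg N\ge4$, let $y=\tau$, and use the $\ell_p$ norm with $p=\log_2N$. The MN solution has norm at most $2\tau$, so $K\le1+2\tau/\sigma$. Yet $e=\tau$ with probability at least $1-N/M$.

\begin{proposition}\label{prop:sharp}
The following hold for suitable datasets with $M=n$ and $X$ invertible.
\begin{enumerate}
\item[(a)] For the Euclidean norm and any $\tau_1,\dots,\tau_n>0$, the pairs $(e_k,e_kr_k)$ can be arbitrarily close to $\big(\tau_k,(\sum_{j\le k}\tau_j^{-2})^{-1}\big)$ for all $k$ at once. Thus \eqref{eq:sorted} is sharp.
\item[(b)] For the Euclidean norm, $\norm Y=1$ and any $\kappa>1$, at least $\min\{n,(\kappa-1)\log\frac1{9\kappa\sigma^2}\}$ samples can have $K_i\le2\kappa$ and $|e_i|>3\sigma K_i$. Thus Theorem~\ref{thm:linear} needs its logarithm.
\item[(c)] For the $\ell_1$ norm and odd $n\ge3$, one can have $sW(s)\ge\frac1{20}\log(n/2)$ for some $s$. Thus $c_n$ has the right order.
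\end{enumerate}
\end{proposition}
\begin{proof}
The constructions are in appendix~\ref{app:sharp}.
\end{proof}

\section{Conclusion}

The norm constrained pNML regret does certify the MN prediction, even when the Gaussian model behind it is wrong. A regret of at most $\log\kappa$ certifies an error of order $\sigma\kappa$ on individual data, and of order $\sigma\sqrt{\kappa^3/N}$ on independent data. The two laws meet when $\kappa$ is of order $N$, beyond which the regret certifies nothing. On noisy data the regret should be read against a baseline of $\frac13\log N$ rather than zero.

We have not determined the best dependence of the cube law on the confidence level, nor whether it has a version in expectation. It would also be interesting to find the corresponding law for a fixed $\ell_p$ norm.

\appendix

\section{The error of the genie for a general norm (Theorem \ref{thm:genie})}\label{app:norms}

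Number the samples with $s_i\ge s$ as $1,\dots,m$, with $\rho_1\le\dots\le\rho_m$, and assume $m\ge1$. Write $R^i=R(\rho_i)\ne0$, $W_i=\sum_{j\le i}e_j^{-2}$ and $W=W_m$. For $j\le i$, both $z_j$ and $R^j$ lie in $C(\rho_i)$. Applying \eqref{eq:proj} to the vectors $z_j$ and summing as after \eqref{eq:key} gives $\norm{R^i}^2\le1/W_i$. Applying it to $R^j$ gives
\begin{equation}\label{eq:incr}
\norm{R^j-R^i}^2\le\norm{R^j}^2-\norm{R^i}^2 .
\end{equation}
This also holds for $i=m+1$ if we set $R^{m+1}=0$.

Let $l$ be the first index with $W_l\ge W/2$. Then $\norm{R^l}^2\le2/W$ and $\sum_{i=l}^me_i^{-2}\ge W/2$. Put $V_a=R^{m+1-a}$ for $0\le a\le m+1-l$, and $L=1+\log_2n$. Consider all the dyadic increments $\Delta=V_{(p+1)2^q}-V_{p2^q}$ within this range. There are at most $L$ values of $q$. For each of them, the squared lengths of the increments sum to at most $\norm{R^l}^2$, by \eqref{eq:incr} and telescoping.

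The binary expansion of $a$ writes $V_a$ as a sum of at most $L$ distinct increments. Since $r_i$ is the $i$-th coordinate of $R^i$, Cauchy--Schwarz gives $r_i^2\le L\sum_\Delta\Delta_i^2$ for $l\le i\le m$. Also $r_i^2\ge s^2/e_i^2$. Therefore
\[
\frac{s^2W}2\le\sum_{i=l}^mr_i^2\le L\sum_\Delta\norm\Delta^2\le L^2\norm{R^l}^2\le\frac{2L^2}W ,
\]
which gives $W\le2L/s$.

\section{A fixed regularization level (Lemma \ref{lem:fixed})}\label{app:fixed}

Split $S$ uniformly at random into $S_0$ and $S_1$, with $|S_1|=k$. Write $d=\theta_S^*-\theta_S^\lambda$ and $e_\lambda=y_\iota-x_\iota^\top\theta_S^\lambda$, so that $e=e_\lambda-x_\iota^\top d$. Define the event
\[
F=\{\Psi_S(\lambda)\le u^2,\ b_{S_0}(x_\iota)\le2\beta\}.
\]
The event in the lemma is contained in the union of the three events bounded below.

\minisection{Step 1: the leverage survives the removal of $2k$ samples}
Let $V=S_0\cup\{\iota\}$. Given $V$, the index $\iota$ is uniform on $V$, and $|V|\ge N/2$. For $i\in V$, the Sherman--Morrison formula gives
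\[
\frac1{b_{P\setminus\{i\}}(x_i)}-\frac1{b_{V\setminus\{i\}}(x_i)}=x_i^\top(A_V^{-1}-A_P^{-1})x_i\ge0 .
\]
Since $A_V^{-1}\succeq A_P^{-1}$, the sum of these terms over $i\in V$ is at most
\[
\operatorname{tr}\big(A_V(A_V^{-1}-A_P^{-1})\big)=\operatorname{tr}\big((A_P-A_V)A_P^{-1}\big)=\sum_{i\in P\setminus V}x_i^\top A_P^{-1}x_i\le2k .
\]
So at most $4k\beta$ of them exceed $1/(2\beta)$, and
\begin{equation}\label{eq:step1}
\Pr\big(\iota\in G(\lambda),\ b_{S_0}(x_\iota)>2\beta\big)\le8k\beta/N .
\end{equation}

\minisection{Step 2: the ridge error}
Let $R$ be the residual vector of ridge regression fitted to $S\cup\{\iota\}$. The recursive least squares update gives
\[
R_\iota=\frac{e_\lambda}{b_S(x_\iota)},\qquad R=(X_Sd,\,0)+R_\iota\,(-X_SA_S^{-1}x_\iota,\,1).
\]
The last vector has squared length at most $b_S(x_\iota)$. On $F$ we have $\norm{X_Sd}\le u$ and $b_S(x_\iota)\le2\beta$. If also $|e_\lambda|>t/2$, then $|R_\iota|>t/(4\beta)$, and
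\[
\norm R^2\le2u^2+4\beta R_\iota^2\le QR_\iota^2,\qquad Q=\frac{32\beta^2u^2}{t^2}+4\beta .
\]
A nonzero vector has at most $Q$ coordinates with this property. Given $S\cup\{\iota\}$, the vector $R$ is fixed and $\iota$ is uniform. Hence
\begin{equation}\label{eq:step2}
\Pr\big(F,\ |e_\lambda|>t/2\big)\le Q/N .
\end{equation}

\minisection{Step 3: the gap between the two predictions}
Condition on $S_0$. For $i\in P\setminus S_0$, let $a_i=A_{S_0}^{-1/2}x_i$ if $b_{S_0}(x_i)\le2\beta$, and $a_i=0$ otherwise. Then $\norm{a_i}^2\le2\beta$. Define
\[
Z=\sup_{\norm v\le u}\Big(\sum_{i\in T}|a_i^\top v|-\sum_{i\in S_1}|a_i^\top v|\Big)\ge0 .
\]
Generate $(S_1,T)$ by pairing the $2k$ indices at random and using independent signs $\epsilon_l$ to choose which member of each pair goes to $T$. Condition on the pairs $(i_l,i_l')$, so that
\[
Z=\sup_{\norm v\le u}\sum_{l=1}^k\epsilon_l\big(|a_{i_l}^\top v|-|a_{i_l'}^\top v|\big).
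\]
The contraction inequality \citep[Lemma~26.9]{ssbd} states that $\E\sup_{w\in\mathcal W}\sum_l\epsilon_l|w_l|\le\E\sup_{w\in\mathcal W}\sum_l\epsilon_lw_l$ for bounded $\mathcal W\subset\R^k$. Applying it to each of the two sums gives
\[
\E Z\le u\,\E\Big\lVert\sum_l\epsilon_la_{i_l}\Big\rVert+u\,\E\Big\lVert\sum_l\epsilon_la_{i_l'}\Big\rVert\le2u\sqrt{2\beta k}.
\]
Now take $v=A_{S_0}^{1/2}d$, for which $\Psi_S(\lambda)=\norm v^2+\sum_{i\in S_1}(x_i^\top d)^2$. If $\Psi_S(\lambda)\le u^2$, then $\norm v\le u$ and $\sum_{i\in S_1}|a_i^\top v|\le u\sqrt k$, so $\sum_{i\in T}|a_i^\top v|\le u\sqrt k+Z$. Given $(S_0,S_1,T)$, the index $\iota$ is uniform on $T$. Thus
\[
\E\big[|x_\iota^\top d|\,\mathbf 1_F\big]\le\frac{u\sqrt k+2u\sqrt{2\beta k}}k\le4u\sqrt{\frac\beta k},
\]
and Markov's inequality gives
\begin{equation}\label{eq:step3}
\Pr\big(F,\ |x_\iota^\top d|>t/2\big)\le\frac{8u}t\sqrt{\frac\beta k}.
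\end{equation}
Adding \eqref{eq:step1}, \eqref{eq:step2} and \eqref{eq:step3}, and using $4\beta\le4k\beta$, proves the lemma.

\section{The extremal datasets (Proposition \ref{prop:sharp})}\label{app:sharp}

In each construction, $\eta\in(0,1/2)$ tends to zero with everything else fixed.

\minisection{Part (a)}
With $\delta_0=0$, take
\[
x_j=\tau_j(\eta^j\delta_j-\eta^{j-1}\delta_{j-1}),\qquad Y=\tau_1\delta_1,\qquad W_k=\sum_{j\le k}\tau_j^{-2}.
\]
The vector $\sum_{1\le j<k}\eta^{-j}\delta_j$ fits all samples but the $k$-th, so $\rho_k\le2\eta^{1-k}$. Let $a=\sum_{j\le k}\delta_j/\tau_j$. Then $\norm a^2=W_k$, $\ip aY=1$ and $X^\top a=\eta^k\delta_k$. Hence $|\ip a{X\theta}|\le2\eta$ whenever $\norm\theta\le\rho_k$. Taking $\theta=\theta^*_{-k}$ shows that $e_k\to\tau_k$.

Leave out sample $k$, and set its label to $x_k^\top\theta^*_{-k}+t$. The genie's residual vector is $R=t\delta_k-X(\hat\theta-\theta^*_{-k})$, so $|\ip aR-t/\tau_k|\le4\eta$. By \eqref{eq:proj} and Cauchy--Schwarz,
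\begin{equation}\label{eq:flag}
t\,r(t)\ge\norm R^2\ge\frac{(|t|/\tau_k-4\eta)_+^2}{W_k}.
\end{equation}
At $t=e_k$ this gives $\liminf s_k\ge1/W_k$ for every $k$. On the other hand, Theorem~\ref{thm:genie} gives $\limsup\min_{j\le k}s_j\le1/W_k$. Since $1/W_j>1/W_k$ for $j<k$, we conclude that $s_k\to1/W_k$.

\minisection{Part (b)}
By \eqref{eq:flag}, $|r(t)|\ge(|t|-8\eta\tau_k)_+/(\tau_k^2W_k)$, so $K_k\le\tau_k^2W_k+O(\eta)$. Choose the $\tau_k$ so that $W_k=(1-1/\kappa)^{1-k}$. Then $\tau_1=1$, and $\tau_k^2W_k=\kappa$ for $k\ge2$. For small $\eta$, every $k$ with $9\kappa\sigma^2W_k<1$ has $K_k\le2\kappa$ and $|e_k|>3\sigma K_k$. The count follows from $W_k\le\exp\frac{k-1}{\kappa-1}$.

\minisection{Part (c)}
Let $n=2m+1$, and let $H$ be the $m\times m$ matrix with entries $H_{jl}=1/(l-j+\frac12)$. For every integer $h$,
\[
\frac1{h+1/2}=\frac1{2\pi}\int_0^{2\pi}(-\mathrm i\pi)\exp(\mathrm i\omega/2)\exp(\mathrm ih\omega)\,d\omega .
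\]
So $H$ is a Toeplitz matrix whose symbol has modulus $\pi$, and $H^\top H\preceq\pi^2I\prec10I$. Let $d_1,\dots,d_m\in\R^{2m}$ be the columns of
\[
\frac1{10m}\begin{bmatrix}H\\(10I-H^\top H)^{1/2}\end{bmatrix},
\]
and put $v_i=\sum_{l\ge i}d_l$. The $d_l$ are orthogonal, with squared length $1/(10m^2)$. For $j\le i$,
\[
\ip{v_i}{v_j}=\norm{v_i}^2=\frac{m-i+1}{10m^2}\le\frac1{10m}\sum_{l=i}^m\frac1{l-j+1/2}=\ip{v_i}{\delta_j}.
\]
Hence $v_i$ is the shortest vector of $\mathcal P_i=\operatorname{conv}\{\delta_j,v_j:j\le i\}$. Also, $\delta_1,\dots,\delta_m,v_1,\dots,v_m$ form a basis of $\R^{2m}$.

View $\R^{2m}$ as the first $2m$ coordinates of $\R^n$, and set $Y=\eta^{-(m+1)}\delta_n$. Assign the costs $c(\delta_j)=c(v_j)=1+\eta^{m+1-j}$ and $c(0)=2$. For each of these $2m+1$ points $p$, give $X$ the column $(Y-p)/c(p)$. Writing $\theta_p=c(p)w_p$, we have
\[
Y-X\theta=\Big(1-\sum_pw_p\Big)Y+\sum_pw_p\,p,\qquad\norm\theta_1=\sum_pc(p)|w_p| .
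\]
Leave out a sample $i\le m$. A perfect fit to the others requires that the weights sum to one and are supported on $\{\delta_i,0\}$. The cheapest choice is $w_{\delta_i}=1$. Thus $e_i=1$ and $\rho_i=1+\eta^{m+1-i}$.

The genie can attain the residual $v_i$, so $\norm{R(\rho_i)}\le\norm{v_i}\le1$. Its weights therefore satisfy $|1-\sum_pw_p|\le\eta^{m+1}$, and
\[
\sum_p(c(p)-1)|w_p|+2\sum_p(-w_p)_+=\norm\theta_1-\sum_pw_p\le2\eta^{m+1-i}.
\]
So the negative weights, the weight of $0$, and the weights of $\delta_j$ and $v_j$ for $j>i$ are all $O(\eta)$. Thus $R(\rho_i)$ is within $O(\eta)$ of $\mathcal P_i$ and is no longer than $v_i$. It follows that $R(\rho_i)\to v_i$. For $i\le(m+1)/2$,
\[
r_i\to\frac1{10m}\sum_{h=0}^{m-i}\frac1{h+1/2}>\frac{\log(m+2)}{10m}=:s .
\]
For small $\eta$ we get $W(s)\ge m/2$, which proves the claim.

\section{The estimate used for Gaussian data (equation \eqref{eq:upper})}\label{app:upper}

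Put $w=X_N^{+\top}x$ and $\alpha=X_N^{+\top}\theta_N^*$, so that $x=X_N^\top w+x_\bot$ and $\theta_N^*=X_N^\top\alpha$. For the test label $x^\top\theta_N^*+t$, write the genie as $\theta_N^*+g$. Let $r=r(t)$ and $m=x^\top g=t-r$.

By \eqref{eq:proj}, $\norm{X_Ng}^2+r^2\le tr$, that is, $\norm{X_Ng}^2\le rm$. The norm cap gives $\norm g^2\le-2g^\top\theta_N^*\le2\norm\alpha\norm{X_Ng}$. Hence
\[
|m|\le\norm w\,(rm)^{1/2}+\sqrt{2D}\,(rm)^{1/4}.
\]
One of the two terms is at least $|m|/2$, so $|m|\le\max\{4\norm w^2|r|,\,4(D^2|r|)^{1/3}\}$. It follows that
\[
|t|\le4K_0|r|+4(D^2|r|)^{1/3}.
\]
Therefore $|r(\pm t_0)|\ge\sigma$ at $t_0=4K_0\sigma+4(D^2\sigma)^{1/3}$. By Lemma~\ref{lem:shape}, $|r(t)|\ge\sigma|t|/t_0$ for $|t|\ge t_0$. So
\[
K\le\frac{2t_0}\sigma\Big(\frac1{\sqrt{2\pi}}+\int_1^\infty\varphi_1(v)\,dv\Big)\le\frac{1.2\,t_0}\sigma ,
\]
which gives \eqref{eq:upper}.

\end{document}
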